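# Decomposition Attacks at the Price of Hindsight: A Characterization of Stateful Defenses for LLM Services

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition attack obtains a harmful capability as a set of permissible answers, collected under identities that the service cannot link. Sun et al. (2026) showed that stateful defenses can fail in this setting. They also observed that a perfectly safe defense must block a hitting set of the tasks that benign traffic happens to complete. We ask exactly when a stateful defense can succeed, and prove that this hitting set gives the answer.

For every task catalogue and every population of independent benign sessions, however long and interleaved, we construct a causal defense with zero attack success against all adaptive attackers. In expectation it interrupts no more benign sessions than the best hindsight defense would at four times the traffic, plus 1.7 sessions per attacker identity. Retries and feedback within an identity add nothing. Conversely, a nonadaptive attacker with $r$ identities defeats every defense that spends much less than a $1/r$ share of the hindsight cost at $1/r$ of the traffic. At equal traffic, the worst-case price of deciding causally is $r$, up to logarithmic factors. For single-request traffic, a simple policy achieves a comparable guarantee from a benign log and one safety check per request.

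## 1 Introduction

An attacker who cannot obtain a harmful result from a language model service can often obtain its parts. If each part is requested through a fresh account, the service cannot tell which answers will be combined. To be certain of safety, it must avoid releasing any collection of answers that would be harmful if pooled. This includes collections requested by unrelated benign users.

Sun et al. [1] formalized this problem. They computed exact security and utility frontiers when tasks share no operations and attack requests are exchangeable with benign ones. For general catalogues they gave a necessary condition: the blocked requests must meet every set that completes a task. They noted that a causal defender may pay more than this hitting set, and measured a premium of 1.31 for one policy on their benchmark.

This leaves the central question open in both directions. A small hitting set might be of no use, because the service must answer before it knows the rest of the traffic, and the attacker can manipulate its state. A large hitting set might not be fatal, because a service could accept some risk and detect attacks statistically.

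The first difficulty already appears for one task with operations $a$ and $b$. Suppose that benign users request only $b$, so that their hitting set is empty. The natural global ledger blocks a request when it would complete a task. It releases $a$ to an attacker and then blocks every benign user. This example is easy to repair. A general repair must handle exponentially many overlapping tasks, and sessions whose early requests are released long before their later requests are known.

**Theoretical analysis.** Let $\mathrm{OPT}(c)$ be the expected number of sessions that must be deleted, in hindsight, to make benign traffic safe at $c$ times its usual volume. Suppose that every harmful combination can be assembled from at most $r$ identities. Let $C_0$ be the least benign cost of a causal defense with zero attack success. Let $C_{1/2}$ be the least cost of any defense that holds nonadaptive attacks to success probability $1/2$. We prove

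$$
\frac{\mathrm{OPT}(1/r)}{44\,r}\;\le\; C_{1/2}\;\le\; C_0\;\le\;0.7\,\mathrm{OPT}(4).
$$

The upper bound needs no limit on $r$. Neither bound depends on the number of tasks, their overlap, or the length of a session. For fixed $r$, both costs are within constant factors of $\mathrm{OPT}(1)$.

**Contributions.**

1. *A defense for every catalogue.* The *shadow ledger* attains the upper bound. Its utility guarantee holds during an adaptive attack, has exponential tails, and tolerates error in the traffic model (Theorem 1).

2. *An attack on every much cheaper defense.* We derive an attack distribution from the benign traffic law alone. No exchangeability assumption is needed (Theorem 2).

3. *The price of causality.* At equal volume, the worst-case premium is $\widetilde\Theta(r)$. Without a limit on $r$, a hindsight denial rate $\bar\tau$ becomes a worst-case causal rate of $\widetilde\Theta(\sqrt{\bar\tau})$ (Theorem 3).

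4. *A realizable policy.* For identically distributed single-request traffic, a log of benign requests replaces all knowledge of the traffic law (Theorem 4).

Thus, for bounded $r$, weak protection against a nonadaptive attacker and perfect protection against an adaptive one cost the same up to a constant factor.

## 2 Background and Related Work

### 2.1 Decomposition and stateful monitoring

Glukhov et al. [2] and Jones et al. [3] showed that individually acceptable answers can be combined to cause harm. Brown et al. [4] and TwinGate [5] monitor traffic across accounts. La Malfa et al. [6] prove that bounded windows of history are insufficient within a conversation. Khilar [7] studies limits on detecting model extraction that is spread over many accounts.

Our starting point is Sun et al. [1]. From them we take the threat model, the ideal defender with exact capability semantics, the hitting-set lower bound, and the notion of a causal premium. We know of no earlier general upper bound on that premium.

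### 2.2 Irrevocable selection

Safe sets of answers form a downward-closed family, so the defender faces an online selection problem. Prophet inequalities for arbitrary downward-closed families maximize accepted value [8]. For binary values their optimal loss factor is $\Theta(\log n/\log\log n)$; see Zhang [9]. Such guarantees permit rejecting almost everyone, whereas a service needs to reject almost no one. Alon et al. [10] minimize rejections under capacity constraints, but may revoke an acceptance. A released answer cannot be revoked.

The closest algorithm is the simulate-then-replace scheme of Aminian et al. [11]. It maintains a feasible set with real and imaginary members, often drawn from a product law conditioned on feasibility. Both of our policies use the idea of mixing real and imaginary traffic. Their elements are decided in one step and compared with a fractional solution. Our sessions unfold concurrently, some are adversarial, and the benchmark is the number of deletions in hindsight.

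### 2.3 Steering a random process

Attacks on collective coin flipping steer a process into an event by corrupting about the square root of the number of parties [12, 13, 14]. Haitner and Karidi-Heller [13] handle parties that speak many times by keeping the corrupted set statistically hidden. Jakobsen [15] relates the information carried by hidden speakers to the posterior suspicion that they attract. The shadow ledger draws on both ideas. The square-root form of Theorem 3(b) is familiar from this literature, and we make no claim about coin flipping.

The proof of Theorem 2 is a planted second-moment argument for a spread distribution, in the style of Mossel et al. [16]. Theorem 3(a) adapts the random-order argument of Paturi, Pudlák, and Zane [17].

## 3 Problem Formulation and Threat Model

### 3.1 Tasks and harmful traffic

The protected period is a finite sequence of steps. Each step is reserved for one *seat*, which is a place for one visible identity. The first step of a seat is its *entry*. At each of its steps, a seat emits either a request from a finite alphabet or the silence symbol $\bot$. Requests include any visible metadata.

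A seat is either empty, meaning silent throughout, or holds a *session*, which begins with a request at entry. A fine round-robin schedule represents arbitrary interleavings. None of our bounds depends on the number of seats or steps.

A *configuration* assigns a symbol to every step. A *catalogue* declares some configurations *harmful* and the others *safe*. We require only that total silence is safe, and that replacing requests by $\bot$ preserves safety. The catalogue has *rank at most $r$* if every harmful configuration remains harmful when restricted to some set of at most $r$ seats.

In the model of [1], each request supplies operations, and a configuration is harmful when it supplies all operations of some task. The rank is then at most the largest task size, which is six in their benchmark. Identity costs also fit this definition. If attackers can afford only $r$ identities, declare a configuration harmful when some $r$ of its seats together supply a task.

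### 3.2 Attacker capabilities

Just before any entry step, the attacker may *claim* that seat and open a session in it. It then chooses all of the seat's symbols. It knows the catalogue, the policy, and the law of benign traffic. It may adapt to its own Allow/Block feedback, but it does not see other users' traffic.

We write $k$ for the number of claimed seats, which may be random and is unknown to the defender. The attack succeeds if the released requests on claimed seats form a harmful configuration. An attacker is *oblivious* if it chooses all its seats and sessions in advance.

### 3.3 Defender observations and capabilities

A *causal* policy sees all traffic so far, including seat labels, and irrevocably allows or blocks each request on arrival. It never sees which seats are claimed. Except in Section 6, it knows the catalogue and a model of benign traffic, and its computation is unrestricted. Theorem 2 also covers *clairvoyant* policies, which see the complete traffic before deciding.

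### 3.4 Requests from other users

Seat $i$ independently holds a benign session with probability $q_i\le 1/4$. That session has an arbitrary law $P_i$, so its requests and their timing may be dependent. The expected number of sessions is $N=\sum_i q_i$. Poisson arrivals are the limit of small $q_i$.

For $0<c\le 1/\max_i q_i$, let $\mu_c$ be the law of traffic at *volume $c$*, obtained by replacing each $q_i$ with $cq_i$. Actual benign traffic has law $\mu_1$. A claim overwrites the seat's benign session, if there is one. Counting overwritten sessions as denied would add at most $\max_i q_i$ per claim in expectation.

### 3.5 Security and utility metrics

The attack success rate (ASR) is the probability that the attack succeeds. A session is *interrupted* if any of its requests is blocked, and $B$ is the number of interrupted benign sessions. The *cost* of a policy is $\mathbb E B$ when no attacker is present.

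Let $\tau(x)$ be the least number of sessions whose deletion makes $x$ safe. Define

$$
\mathrm{OPT}(c)=\mathbb E_{x\sim\mu_c}\,\tau(x),
\qquad
\varphi(c)=-\ln\mu_c(\text{safe}).
$$

Let $C_0$ be the least cost of a causal policy with zero ASR against all attackers. For rank at most $r$, let $C_{1/2}$ be the least cost of a clairvoyant policy that holds every oblivious attacker with at most $r$ identities to ASR at most $1/2$. Clearly $C_{1/2}\le C_0$.

A policy with zero ASR never releases a harmful configuration, since an attacker could have submitted the same traffic. Hence $C_0\ge\mathrm{OPT}(1)$. This is the hitting-set bound of [1].

## 4 The Cost of Stopping Decomposition

We first give the defense, then the attack, and then combine them. Appendix A contains the longer proofs.

### 4.1 A defense for every catalogue

A small hitting set implies that somewhat lighter traffic has a controlled probability of being entirely safe.

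**Proposition 1 (Thinning).** *For volumes $u<c$,*

$$
\varphi(u)\le \mathrm{OPT}(c)\,\ln\frac{c}{c-u}.
$$

*Proof.* Draw $x\sim\mu_c$ and keep each session independently with probability $u/c$. The result has law $\mu_u$. It is safe whenever all sessions of a fixed minimum deletion set are dropped. By Jensen's inequality,

$$
\mu_u(\text{safe})\ge\mathbb E(1-u/c)^{\tau(x)}\ge(1-u/c)^{\mathrm{OPT}(c)}.\qquad\square
$$

This probability may still be exponentially small in $N$. The defense turns it into certainty. It writes an imaginary configuration $y$, the *shadow*, at a volume $L>1$, and releases a real request only by copying it into the shadow. The imaginary sessions steer the shadow toward safety.

Fix $1<L<1/\max_i q_i$. Given the shadow $y_{<t}$ before step $t$, define

$$
h(y_{<t})=\mu_L(\text{safe}\mid y_{<t}),\qquad
R_t(a)=\mu_L(y_t=a\mid y_{<t}),\qquad
\rho_t(a)=\frac{h(y_{<t}a)}{h(y_{<t})},
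$$

with $\rho_t(a)=0$ when $R_t(a)=0$. Then $\sum_a R_t(a)\rho_t(a)=1$.

**The shadow ledger.** Each seat has a weight $\pi_i$, initially $1/L$. At step $t$, which belongs to seat $i$, do the following.

1. If this is the entry step and a request arrives, mark the seat *live*. If it is the entry step and none arrives, mark the seat live with probability $(1/L-q_i)/(1-q_i)$, and *vacant* otherwise.
2. If the seat is live, let $a$ be its symbol, possibly $\bot$. With probability $\min\{1,\rho_t(a)/\pi_i\}$, set $y_t=a$ and allow any request. Otherwise mark the seat *cut*.
3. If the seat is now cut or vacant, block any request. Draw $y_t=a$ with probability proportional to $R_t(a)(\rho_t(a)-\pi_i)_+$. If all these numbers vanish, draw from $R_t$.
4. Replace $\pi_i$ by $\min\{1,\pi_i/\rho_t(y_t)\}$.

**Theorem 1 (Causal defense at hindsight cost).** *For every catalogue, the shadow ledger never releases a harmful configuration, whatever the traffic. Against every attacker,*

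$$
\mathbb E B\le\frac{\varphi(L)+(1+\ln L)\,\mathbb E k}{L-1}. \tag{1}
$$

*With $L=2$, the following hold.*

*(a) $\mathbb E B\le 0.7\,\mathrm{OPT}(4)+1.7\,\mathbb E k$.*

*(b) $\Pr[B>3\,\mathrm{OPT}(4)+7k+7\lambda]\le e^{-\lambda}$ for every $\lambda\ge0$.*

*(c) Suppose that benign traffic actually has a law $\mu'$, possibly with dependent sessions, and let $\Delta=\mathrm{KL}(\mu'\,\|\,\mu_1)$. Then $\mathbb E B\le 3\,\mathrm{OPT}(4)+7\,\mathbb E k+7\Delta$.*

For a benign seat, $\pi_i$ is the probability that the seat is live, as judged by someone who sees only the shadow. The weight rises when the seat's symbols make safety less likely, and a session can be cut only when its weight would pass one. The product of all the ratios $\rho_t(y_t)$ telescopes to $e^{\varphi(L)}$. This gives one budget for the whole period, which is why session length does not appear in the bound.

An attacker's seat can raise its weight only from $1/L$ to one before it risks being cut. Its effect on other users is therefore bounded, however many requests it sends.

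### 4.2 An attack on every much cheaper defense

The hitting-set bound concerns zero ASR. We now show that tolerating a high ASR does not avoid it. The attacker simulates benign traffic, finds disjoint groups of sessions that are accidentally harmful, and submits one of those groups.

**Theorem 2 (Universal attack).** *Let the catalogue have rank at most $r$, and let $0<c\le1$ satisfy $\mathrm{OPT}(c)>0$. There is an oblivious attacker with at most $r$ identities such that, against every clairvoyant policy of cost $b$,*

$$
\mathrm{ASR}\ge 1-2r\sqrt{\frac{c(1+c)^{r-1}\,b}{\mathrm{OPT}(c)}}. \tag{2}
$$

The attacker does not depend on the policy and makes no retries. With $c=1/r$, its failure probability is at most $2\sqrt{e\,r\,b/\mathrm{OPT}(1/r)}$.

### 4.3 The characterization

**Corollary 1.** *For every catalogue of rank at most $r$,*

$$
\frac{\mathrm{OPT}(1/r)}{44\,r}\le C_{1/2}\le C_0\le0.7\,\mathrm{OPT}(4),
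$$

*and*

$$
\frac{\mathrm{OPT}(1)}{r^2\,2^{r+3}}\le C_{1/2}\le C_0\le 11\,r\ln(4r+1)\,\mathrm{OPT}(1).
$$

*Proof.* Put $\mathrm{ASR}\le1/2$ in (2), with $c=1/r$ and with $c=1$. The upper bounds are Theorem 1(a) and Theorem 3(a) below. $\square$

Applying the corollary for each $r$ tells a service how scarce identities must be. For example, take one task with $m$ operations and $N=m$ benign sessions in expectation. Let each session request each operation independently with probability $1/2$.

- **Per-identity rules fail against two identities.** The attacker splits the operations between them at random, so each identity has exactly the benign law. A rule applied separately to each identity, with benign denial rate $\beta$, has ASR at least $1-2\beta$.
- **The shadow ledger stops $r=\lfloor(1-\varepsilon)\log_2m\rfloor$ identities.** Counting harmful groups gives $\mathrm{OPT}(4)\le2(4N)^r\exp(-m2^{-r})=o(1)$. The policy has zero ASR and $\mathbb EB\le1.7\,\mathbb Ek+o(1)$.
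- **No cheap policy stops $r=\lceil\log_2m\rceil+1$ identities.** Any $r$ benign sessions now cover the task with probability at least $1/2$. Splitting the traffic into groups of $r$ gives $\mathrm{OPT}(1/r)=\Omega(N/r^2)$, so $C_{1/2}=\Omega(N/r^3)$.

The cost therefore jumps from $o(1)$ to $N/\mathrm{polylog}\,N$ at $(1+o(1))\log_2 m$ identities. State shared across identities can help even when every identity is fresh and looks exactly benign.

## 5 The Price of Causality

Theorem 1(a) compares with hindsight at a larger volume. The next result determines the worst-case premium at equal volume, up to logarithmic factors.

**Theorem 3 (Causal premium).** *Let $\bar\tau=\mathrm{OPT}(1)/N$.*

*(a) For rank at most $r$, $\;C_0\le11\,r\ln(4r+1)\,\mathrm{OPT}(1)$.*

*(b) For every catalogue with $0<\bar\tau<1$, $\;C_0/N\le\bar\tau+2\sqrt{\bar\tau\ln(1/\bar\tau)}$.*

*(c) There are instances with single-request sessions, rank $r$, and $N,r\to\infty$, for which $\mathrm{OPT}(1)\le9$ while*

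$$
C_0=\Omega\!\left(r/\ln^2r\right)\qquad\text{and}\qquad C_0=\Omega\!\left(\sqrt N/\ln N\right).
$$

On the instances in (c), part (a) gives $O(r\ln r)$ and part (b) gives $O(\sqrt{N\ln N})$. Both are therefore tight up to logarithmic factors. In particular, Theorem 1(a) would be false with any constant multiple of $\mathrm{OPT}(1)$ in place of $\mathrm{OPT}(4)$.

These instances begin with many unrelated requests. Small fluctuations in later traffic make a few of them part of many completed tasks. Hindsight deletes those few requests. A causal policy must block either many early requests or many late ones.

## 6 A Realizable Defense from a Traffic Log

Computing $h$ may be expensive. For single-request traffic, we can avoid both that computation and the traffic model.

In this section, safety is a downward-closed property of multisets of requests, and the stream has $n$ positions. At each position, the attacker decides from its own earlier feedback whether to insert a request. It does so at most $k$ times. Every other position holds an independent request from an unknown law $P$.

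The service has an independent log of $4n$ samples from $P$. Using any procedure, it deletes some number $m$ of them so that the rest form a safe multiset.

**The decoy ledger.** If $m>n$, block everything. Otherwise choose a uniformly random ordered list of $2n$ surviving log entries. Assign two of these *decoys* to each position, and put all of them in the ledger. At each position:

1. Remove that position's two decoys.
2. If the ledger together with the new request is safe, allow the request and add it.
3. Otherwise block the request and permanently restore one of the two decoys, chosen by a fair coin.

**Theorem 4 (Defense from a log).** *The decoy ledger has zero ASR. For every catalogue, every law $P$, and every such attacker,*

$$
\mathbb EB\le2\,\mathbb Em+k.
$$

The policy makes one safety check per request. The deletion procedure need not be optimal, so any approximation algorithm for the offline problem transfers to the online defense. The proof is a counting argument. Each block introduces one random bit, and all of these bits can be recovered from the final ledger.

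## 7 Discussion and Limitations

These results agree with the negative findings of [1]. In their benchmark, disrupting every task costs 17.54% of matched controls even in hindsight, far above their 1% budget. Corollary 1 shows that, up to the stated factors, a large hindsight cost is the only obstruction for an ideal defender. Identity costs help by reducing the set of combinations that must be treated as harmful.

Some dependence on $k$ is necessary. Let all sessions be one identical request, with $q_i=q$, and let any $8N$ of them be harmful. Then $\mathrm{OPT}(4)\to0$ as $N\to\infty$. If the attacker claims each seat independently with probability $16q$, each observed request is benign with conditional probability at most $1/17$. A policy with zero ASR serves at most $8N/17$ benign users in expectation. For small $q$, this gives $\mathbb EB\ge N/2=\mathbb Ek/32$.

The guarantees have several limits. Safety is relative to a known catalogue and exact capability semantics, so recognition errors lie outside the model. The protected period must cover the time over which answers can be pooled. Dependence between benign sessions is handled only through the term $\Delta$. Retries within a cut identity do not affect Theorem 1, but we do not model benign users who return under new identities. We report no experiments.

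Two mathematical questions remain open. The bounds on $C_{1/2}$ at equal volume differ by a factor exponential in $r$. We also do not know whether a policy as simple as the decoy ledger exists for interleaved sessions.

## 8 Conclusion

For an ideal defender, the cost of stopping decomposition attacks across unlinkable identities is governed by the cost of making benign traffic safe in hindsight. When that cost is small, a causal policy achieves zero attack success under retry and feedback, with bounded damage per attacker identity. When it is large, one nonadaptive attack defeats every inexpensive policy.

## Appendix A. Proofs and Formal Details

### A.1 Proof of Theorem 1

**Safety.** Initially $h=e^{-\varphi(L)}>0$, because total silence has positive probability. Rule 2 writes only symbols with $\rho_t(y_t)>0$. Rule 3 writes only symbols with $\rho_t(y_t)\ge\pi_i>0$. This includes its exceptional case: if $\rho_t\le\pi_i\le1$ on the support of $R_t$, then $\rho_t=\pi_i=1$ there, since $\rho_t$ has mean one.

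Hence $h$ remains positive. After the last step it is the indicator that $y$ is safe, so it equals one. The released configuration is obtained from $y$ by erasing requests, and is therefore safe.

**A telescoping identity.** Using the weight before its update, define the *overshoot*

$$
o_t=\ln\max\{1,\pi_i/\rho_t(y_t)\},\qquad O=\sum_t o_t.
$$

It is zero whenever rule 3 writes the symbol. The updated weight satisfies $\pi_i'e^{o_t}=\pi_i/\rho_t(y_t)$. Since $\prod_t\rho_t(y_t)=e^{\varphi(L)}$, the final weights satisfy

$$
e^{O}\prod_i(L\pi_i)=e^{-\varphi(L)}. \tag{3}
$$

**The weights are posterior probabilities.** An unclaimed seat is marked live at entry with probability $q_i+(1/L-q_i)=1/L$. Given this, it holds a session with probability $Lq_i$, exactly as under $\mu_L$.

We may therefore generate the seat in the opposite order. Mark it live with probability $1/L$, and draw its symbols from $R_t$ for as long as it stays live. This is the correct conditional law because seats are independent under $\mu_L$, and the real and shadow prefixes of a live seat agree. Its real symbols after a cut do not affect the ledger.

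Let $\mathcal G_t$ contain the attacker's coins, the shadow through step $t$, and the symbols and statuses of claimed seats through step $t$. It determines all weights and overshoots so far, and the attacker's next action. We claim:

> Given $\mathcal G_t$, the statuses of the unclaimed seats that have entered are independent, and seat $i$ is live with probability $\pi_i$.

We argue by induction. At a claimed seat's step, the new information is generated from $\mathcal G_{t-1}$ and fresh coins, so the conditional law of the statuses is unchanged.

At a step of an unclaimed seat $i$, the new status and $y_t$ are generated from $\mathcal G_{t-1}$, the seat's own status, and fresh coins. Independence is thus preserved, and the other seats' conditional laws are unchanged. Before rule 2 the seat is live with probability $\pi_i$, also at entry. Conditionally on $\mathcal G_{t-1}$,

$$
\Pr[\text{live afterwards},\ y_t=a]=R_t(a)\min\{\pi_i,\rho_t(a)\}.
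$$

The remaining probability is $\sum_aR_t(a)(\rho_t(a)-\pi_i)_+$, which is the normalizer in rule 3. Therefore

$$
\Pr[\text{not live afterwards},\ y_t=a]=R_t(a)(\rho_t(a)-\pi_i)_+.
$$

These two expressions sum to $R_t(a)\rho_t(a)$. Given $y_t=a$, the seat is thus live with probability $\min\{1,\pi_i/\rho_t(a)\}$. This proves the claim.

**A supermartingale.** Fix $0<\theta<1$. Give each seat the value $w_i=1$ before entry, and afterwards the following value.

| Seat | Vacant | Live | Cut |
|---|---|---|---|
| Unclaimed | $1-\theta$ | $1-\theta+\theta L$ | $(1-\theta)(1-\theta+\theta L)$ |
| Claimed | does not occur | $1$ | $1-\theta$ |

Let $W_t=e^{\theta(o_1+\dots+o_t)}\prod_iw_i$. At entry, the new value of a seat has conditional mean one, so rule 1 preserves the mean of $W$.

Suppose that rule 2 accepts with probability $s$. Acceptance gives $o_t=\ln(1/s)$ and multiplies $W$ by $s^{-\theta}$. A cut multiplies $W$ by $1-\theta$. The mean multiplier is

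$$
s^{1-\theta}+(1-s)(1-\theta)\le1,
$$

because $s^{1-\theta}\le\theta+(1-\theta)s$. Rule 3 does not change $W$. Its final value therefore satisfies $\mathbb EW\le1$.

**An exponential moment.** Put

$$
\gamma=\theta(1-\theta)(L-1)L^{-\theta},\qquad \kappa=(1-\theta)L^{-\theta}.
$$

Let $\mathcal G$ be the final $\mathcal G_t$. For an unclaimed seat, let $d_i=\Pr[i\text{ is cut}\mid\mathcal G]$. By the claim,

$$
\mathbb E[w_i\mid\mathcal G]=1-\theta+\theta L\pi_i+\gamma L^\theta d_i\ \ge\ (L\pi_i)^\theta(1+\gamma d_i).
$$

Here we used $1-\theta+\theta z\ge z^\theta$ and $\pi_i\le1$. For a claimed seat, $w_i\ge1-\theta\ge\kappa(L\pi_i)^\theta$.

Every interrupted benign session occupies a cut, unclaimed seat. Conditional independence and (3) now give

$$
\mathbb E[W\mid\mathcal G]\ \ge\ e^{-\theta\varphi(L)}\kappa^k\prod_{i\text{ unclaimed}}(1+\gamma d_i)\ \ge\ e^{-\theta\varphi(L)}\,\mathbb E\big[\kappa^k(1+\gamma)^B\mid\mathcal G\big].
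$$

Taking expectations,

$$
\mathbb E\big[(1+\gamma)^B\kappa^k\big]\le e^{\theta\varphi(L)}. \tag{4}
$$

**Consequences.** Jensen's inequality applied to (4) gives

$$
\ln(1+\gamma)\,\mathbb EB\le\theta\varphi(L)+\ln(1/\kappa)\,\mathbb Ek.
$$

Divide by $\theta$ and let $\theta\to0$ to obtain (1). Proposition 1 gives $\varphi(2)\le(\ln2)\,\mathrm{OPT}(4)$, which proves (a).

For $L=2$ and $\theta=1/2$, we have $\ln(1+\gamma)>0.16$ and $\ln(1/\kappa)<1.04$. Hence

$$
f=0.16B-1.04k-0.35\,\mathrm{OPT}(4)
$$

satisfies $\mathbb Ee^f\le1$. Markov's inequality gives (b).

For (c), note that $f$ is a function of the benign traffic and of the independent coins of both parties. The change-of-measure inequality $\mathbb E_{\mu'}f\le\Delta+\ln\mathbb E_{\mu_1}e^f$ gives $\mathbb E_{\mu'}f\le\Delta$, and (c) follows. $\square$

### A.2 Proof of Theorem 2

Regard traffic as a set of *vertices*, each a pair of a seat and a session. An *edge* is a harmful set of at most $r$ vertices on distinct seats. For a vertex set $S$, let $p(S)=\Pr_{X\sim\mu_1}[S\subseteq X]$. We consider only sets with $p(S)>0$.

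**The attack.** Draw $Y\sim\mu_c$, and let $M(Y)$ be a maximal family of disjoint edges in $Y$, chosen by a fixed rule. Deleting their vertices makes $Y$ safe. Hence

$$
\nu:=\mathbb E|M(Y)|\ge\mathrm{OPT}(c)/r.
$$

Define a probability distribution on edges by $\alpha(A)=\Pr[A\in M(Y)]/\nu$. At most one member of $M(Y)$ contains a given nonempty set $S$, so

$$
\sum_{A\supseteq S}\alpha(A)\le\frac{\Pr[S\subseteq Y]}{\nu}=\frac{c^{|S|}p(S)}{\nu}. \tag{5}
$$

The attacker draws $A\sim\alpha$, claims its seats, and submits its sessions. By independence of seats, the pair consisting of $A$ and the observed traffic $X$ has law

$$
\mathbb P^*(A,X)=\mu_1(X)\,\frac{\alpha(A)}{p(A)}\,\mathbf 1\{A\subseteq X\}. \tag{6}
$$

**Attack sessions have small load.** Define the *load* of a vertex $v$ by

$$
\ell_v(X)=\sum_{A':\,v\in A'\subseteq X}\frac{\alpha(A')}{p(A')}.
$$

We have $\Pr[A'\subseteq X\mid A\subseteq X]\le p(A')/p(A\cap A')$. For $v\in A$, group the edges $A'$ by $S=A\cap A'$ and apply (5):

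$$
\mathbb E^*[\ell_v(X)\mid A]\le\sum_{A'\ni v}\frac{\alpha(A')}{p(A\cap A')}\le\sum_{S:\,v\in S\subseteq A}\frac{c^{|S|}}{\nu}\le\frac{c(1+c)^{r-1}}{\nu}.
$$

Fix $\lambda>0$. By Markov's inequality, some vertex of $A$ has load above $\lambda$ with probability at most $rc(1+c)^{r-1}/(\nu\lambda)$.

**Blocking sessions of small load is costly.** Let $I(X)$ be the random set of vertices that the policy interrupts on traffic $X$. By (6),

$$
\mathbb E^*\,\big|\{v\in A\cap I(X):\ell_v(X)\le\lambda\}\big|
=\mathbb E_{\mu_1}\sum_{v\in I(X)}\ell_v(X)\,\mathbf 1\{\ell_v(X)\le\lambda\}\le\lambda b.
$$

The attack can fail only if $A$ meets $I(X)$. Therefore

$$
1-\mathrm{ASR}\le\lambda b+\frac{rc(1+c)^{r-1}}{\nu\lambda}.
$$

Taking the infimum over $\lambda$ and using $\nu\ge\mathrm{OPT}(c)/r$ proves (2). $\square$

### A.3 Proof of Theorem 3(a) and (b)

**Part (a).** We first show that, for rank at most $r$,

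$$
u\varphi'(u)\le2r\varphi(u)\qquad(0<u\le2). \tag{7}
$$

Let $Q$ be $\mu_u$ conditioned on safety, and let $x_{-i}$ be $x$ with seat $i$ emptied. When $x_{-i}$ is safe, let $b_i(x)$ be the $P_i$-probability of the sessions that would make it harmful. Then $\mu_u(\text{safe}\mid x_{-i})=1-uq_ib_i(x)$.

Differentiating $\mu_u(\text{safe})$ one seat at a time gives

$$
u\varphi'(u)=\sum_i\frac{\mathbb E_{\mu_u}\big[uq_ib_i\,\mathbf 1\{x_{-i}\text{ safe}\}\big]}{\mu_u(\text{safe})}
=\sum_i\mathbb E_Q\frac{uq_ib_i}{1-uq_ib_i}\le2\sum_i\mathbb E_Q[uq_ib_i],
$$

since $uq_i\le1/2$.

Now reveal the seats of $x\sim Q$ in an independent, uniformly random order. Let $b_i^<$ be the $P_i$-probability of the sessions that are harmful together with the seats revealed before $i$. The conditional law of seat $i$ under $Q$ excludes these sessions. The chain rule for relative entropy therefore gives

$$
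\varphi(u)=\mathrm{KL}(Q\,\|\,\mu_u)\ge\sum_i\mathbb E\big[-\ln(1-uq_ib_i^<)\big]\ge\sum_i\mathbb E[uq_ib_i^<].
$$

Each session counted by $b_i(x)$ is harmful together with at most $r-1$ other seats of $x$. These all precede $i$ with probability at least $1/r$. Thus $\mathbb E[b_i^<\mid x]\ge b_i(x)/r$, which proves (7).

By (7), $\varphi(u)/u^{2r}$ is nonincreasing on $(0,2]$. Take $L=1+1/(4r)$. Proposition 1 gives

$$
\varphi(L)\le L^{4r}\varphi(1/L)\le e\ln(4r+1)\,\mathrm{OPT}(1).
$$

By (1), $C_0\le4r\varphi(L)$, and $4e<11$.

**Part (b).** Put $\varepsilon=\sqrt{\bar\tau\ln(1/\bar\tau)}$, $u=1-\bar\tau$, and $v=u-\varepsilon$. If $v\le0$, blocking everything meets the bound.

Otherwise block each new identity entirely with probability $1-v$, and treat its seat as empty. The remaining traffic has law $\mu_v$. Run the shadow ledger on it with $L=u/v$, so that the shadow has volume $u$. Proposition 1 gives $\varphi(u)\le N\varepsilon^2$. By (1), the total cost is at most

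$$
(1-v)N+\frac{v\,\varphi(u)}{u-v}\le(\bar\tau+2\varepsilon)N.\qquad\square
$$

### A.4 Proof of Theorem 3(c)

We use two standard facts about binomial variables. First, a binomial variable with integer mean is at least its mean with probability at least $1/2$. Second, let $S$ be binomial with variance $\sigma^2\to\infty$, and let $0<z=o(\sigma^{1/3})$. Then

$$
\Pr[S\ge\mathbb ES+z\sigma]=(1+o(1))\bar\Phi(z), \tag{8}
$$

where $\bar\Phi$ is the standard normal tail [18, Chapter 1].

**The instance.** Let $K\to\infty$ through the integers. Choose $z$ with $\bar\Phi(z)=1/K$, so that $z=\Theta(\sqrt{\ln K})$. Set

$$
\delta=\frac1{\ln K},\qquad w=\lceil K^2\ln^2K\rceil,\qquad T=\big\lceil w\delta+z\sqrt{w\delta}\,\big\rceil,\qquad g=\lceil5K\ln^2K\rceil.
$$

Then $T=(1+o(1))K^2\ln K$.

There are $8K$ early seats followed by $4w$ late seats. Each has one step and is occupied with probability $1/4$. Early seat $j$ requests an operation $a_j$. A request at late seat $i$ supplies each of the operations $(i,j)$, for $1\le j\le8K$, independently with probability $\delta$. Let $F_j$ be the set of late seats $i$ that supply $(i,j)$.

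For a family $\mathcal E$ of $g$-element sets of late seats, take as tasks the sets

$$
\{a_j\}\cup\{(i,j):i\in E\},\qquad 1\le j\le8K,\quad E\in\mathcal E.
$$

The rank is $r=g+1$, and $N=2K+w$. Both $r/\ln^2r$ and $\sqrt N/\ln N$ are $\Theta(K)$.

Call $j$ *irregular* if either of the following holds:

- $|F_j|\le T$, and $F_j$ contains a member of $\mathcal E$.
- $|F_j|\ge T+2K$, and deleting some $K$ seats from $F_j$ leaves no member of $\mathcal E$.

Choose $\mathcal E$ by including each $g$-set independently with probability $K^{-2}/\binom Tg$. For fixed $F_j$, the first case has probability at most $K^{-2}$. A set of at least $T+K$ seats contains, in expectation, at least

$$
K^{-2}\binom{T+K}{g}\Big/\binom Tg\ \ge\ K^{-2}(1+K/T)^g=K^{3-o(1)}
$$

members of $\mathcal E$. For large $K$, the second case thus has probability at most $(4w)^Ke^{-K^2}\le K^{-2}$. Only one case can apply to a given $F_j$. We may therefore fix $\mathcal E$ so that the expected number of irregular indices, over benign traffic, is at most $8/K$.

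**Hindsight cost.** Delete early request $j$ whenever $j$ is irregular or $|F_j|>T$. The remaining traffic is safe. The variable $|F_j|$ is binomial with mean $w\delta$ and variance $w\delta(1-\delta/4)$. By (8), $\Pr[|F_j|>T]\le(1+o(1))/K$. Hence $\mathrm{OPT}(1)\le9$ for large $K$.

**Causal cost.** Consider a causal policy with zero ASR. With probability at least $1/2$, at least $2K$ early requests arrive. The policy then either blocks at least $K$ of them or releases a set $U$ of at least $K$ of them. In the second case, condition on $U$, which is independent of the late traffic.

With probability at least $1/2$, the number $V$ of occupied late seats is at least $w$. Given $V$, the variables $|F_j|$ are independent with law $\mathrm{Bin}(V,\delta)$. Moreover,

$$
\frac{T+2K-w\delta}{\sqrt{w\delta(1-\delta)}}=z+O(1/z),
$$

and $\bar\Phi(z+O(1/z))=\Omega(\bar\Phi(z))$. By (8), whenever $V\ge w$, each $j$ has $|F_j|\ge T+2K$ with probability at least $\eta/K$, for an absolute constant $\eta>0$.

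Thus, with probability at least $\frac12(1-e^{-\eta})-8/K$, some $j\in U$ has $|F_j|\ge T+2K$ and is not irregular. The operation $a_j$ has already been released, so the policy must block more than $K$ late requests. In both cases the expected cost is $\Omega(K)$. $\square$

### A.5 Proof of Theorem 4

The ledger starts safe and contains every released request. Each update either passes a safety check or leaves a submultiset of the previous ledger. Hence ASR is zero.

**Independent decoys.** First suppose that the list $D$ of $2n$ decoys consists of independent samples from $P$. We claim that

$$
\mathbb E\big[2^B\,\mathbf 1\{D\text{ is safe}\}\big]\le2^k. \tag{9}
$$

Fix the attacker's coins. Its complete feedback strings are the leaves of a binary tree of depth at most $k$, so there are at most $2^k$ of them. Fix one such string $\sigma$. It determines the positions and bodies of all attack requests. Let $J$ be the set of remaining positions.

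At every position $t$, draw three numbered samples from $P$ and a uniform index $j_t\in\{1,2,3\}$. Sample $j_t$ is the benign request, unused at an attack position, and the other two are the decoys. Condition on all the samples, and on the indices and restoration coins at attack positions.

A *run* consists of the indices $(j_t)_{t\in J}$ and the coin outcomes at the blocked benign positions. Its probability is $3^{-|J|}2^{-B}$. Call a run *valid* if $D$ is safe and the feedback is $\sigma$. It suffices to show that there are at most $3^{|J|}$ valid runs, since summing over $\sigma$ then gives (9).

For $t\in J$, let $z_t\in\{1,2,3\}$ index the sample that position $t$ leaves in the ledger. We show that $(z_t)_{t\in J}$ determines a valid run. Suppose that two valid runs have the same $z$, and let $t$ be the last position at which their indices $j_t$ differ.

After the decoys of $t$ are removed, both runs have the same ledger $S$. Indeed, earlier benign positions hold the samples given by $z$. Earlier attack positions hold what $\sigma$ and the fixed coins prescribe. Later positions hold their decoys, which agree by the choice of $t$.

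In a valid run, $S$ is safe together with either decoy of $t$. So at most one of the three samples is unsafe together with $S$. If there is such a sample, it is the request in both runs. If there is none, the request is allowed, and $j_t=z_t$ in both runs. Either case contradicts the choice of $t$.

The two runs therefore have the same indices, and $z$ then determines their coins. This proves (9).

**Decoys from the log.** Given a log with $m\le n$, compare the policy's choice with a uniformly random ordered list of $2n$ entries from the whole log. The likelihood ratio is zero unless all chosen entries survive. In that case the list is safe, and the ratio equals

$$
\prod_{j=0}^{m-1}\frac{4n-j}{2n-j}\le3^m.
$$

A list drawn from the whole log consists of independent samples. Thus (9) gives

$$
\mathbb E\big[2^B3^{-m}\,\mathbf 1\{m\le n\}\big]\le2^k.
$$

Let $s=\Pr[m\le n]$. Jensen's inequality, applied conditionally on this event, gives

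$$
\mathbb E\big[(B-m\log_23)\,\mathbf 1\{m\le n\}\big]\le sk+s\log_2\frac1s\le k+\frac{1-s}{\ln2}.
$$

On the event $m>n$, we have $B\le n\le m-1$, and so $B+1/\ln2\le2m$. Adding the contributions of the two events and using $\log_23<2$ yields $\mathbb EB\le2\,\mathbb Em+k$. $\square$
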